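# Convex Elicitation of Regular Vector-Valued Properties up to Relabeling: Smooth, Strongly Convex, or Both

Claude

*Autonomous unpublished manuscript*

## Abstract

Finocchiaro and Frongillo proved that, for finitely many outcomes and under mild smoothness assumptions, elicitable real-valued properties have convex losses. They left the vector-valued case open. We treat every dimension $d$ and every compact metric outcome space, for *regular* losses: $C^2$ losses whose expectation always has exactly one critical point, a nondegenerate global minimum. We allow the report to be relabeled by appending finitely many functions of it, so that no further information is elicited.

After relabeling, every regular loss extends to a convex loss with Lipschitz gradient that elicits the same property. After another relabeling, it extends to a differentiable, strongly convex one. On compact sets of interior reports, both can be had at once if and only if the loss has positive definite Hessian for some affine connection. This holds whenever the expected Hessians on each level set have relative condition number below $(d+1)/(d-1)$, which is no restriction when $d=1$. For every $d\ge2$, it can fail at condition number $1+O((\log d)/d)$.

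## 1 Introduction

A loss function elicits a statistic, or *property*, when the correct value of the statistic is the unique minimizer of expected loss. Such a loss can be used to pay a forecaster or to fit a model. In either use one would like it to be convex.

For real-valued properties, Finocchiaro and Frongillo [5] showed that convexity comes essentially for free. Their paper ends by asking about vector-valued properties. Their argument places a scalar between a family of lower bounds and a family of upper bounds. In higher dimensions the bounds are matrices, and nothing need lie between them.

One can avoid the question by eliciting more. With finitely many outcomes, for instance, the whole distribution has a convex loss. We keep the information fixed and change only the labels of the reports, replacing $r$ by $(r,b(r))$ for a fixed function $b$. A forecaster who knows only the value of the property can then still report optimally. We also keep the original loss at the relabeled reports.

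For regular losses we give a complete answer in this sense. Call a loss *smooth* if its gradient is Lipschitz.

- **Either smoothness or strong convexity is free** (Theorem 2). Every regular loss is the restriction of a smooth convex loss with the same minimizers. It is also the restriction of a differentiable, strongly convex loss with the same minimizers.
- **Having both is geodesic convexity** (Theorem 3). On compact sets of interior reports, the two can be combined exactly when some affine connection gives the loss a positive definite Hessian. This can be tested one report at a time by a linear matrix inequality.
- **Dimension one is the end of a quantitative scale** (Corollary 1 and Proposition 3). The test is passed if the Hessians on each level set have relative condition number below $1+2/(d-1)$. The term $2/(d-1)$ is optimal up to a factor $O(\log d)$.

The number of appended coordinates is finite, even with infinitely many outcomes, but it depends on the loss. In Theorem 2 these coordinates cannot in general be twice differentiable. We construct them by solving an abstract approximation problem: given a kernel $f(r,s)$ of size $|s-r|^2$ that is singular along the diagonal, find a kernel of finite rank within $\varepsilon|s-r|^2$ of it at all scales at once.

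Section 2 gives definitions and earlier work, and § 3 contains the main results. We explain the approximation step in § 4, give examples in § 5, and list open questions in § 6. The Appendix contains the deferred proofs.

**Notation.** The outcome space $\mathcal Y$ is a compact metric space, possibly finite. The set $\Delta(\mathcal Y)$ of Borel probability measures carries the weak topology. We write $|\cdot|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\mathbb R^d$, and $H[v]=v^\top Hv$. A *quadratic map* is a map whose coordinates are quadratic forms. Constants of smoothness and strong convexity are always uniform in the outcome.

## 2 Setting and Background

All losses are Borel and bounded in the outcome for each fixed report.

**Definition 1.** A loss $L$ *elicits* a property $\Gamma$ if $\Gamma(p)$ is the unique minimizer of $\mathbb E_pL(\cdot,Y)$ for every $p\in\Delta(\mathcal Y)$.

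**Definition 2.** Let $O\subseteq\mathbb R^d$ be open, and let $L:O\times\mathcal Y\to\mathbb R$ elicit $\Gamma$. We call $L$ *regular* if:

1. $L$, its gradient $V=\nabla_rL$, and its Hessian $H=\nabla_r^2L$ are jointly continuous.
2. $V$ identifies $\Gamma$, meaning that $\mathbb E_pV(r,Y)=0$ if and only if $r=\Gamma(p)$.
3. $H_p:=\mathbb E_pH(\Gamma(p),Y)$ is positive definite for every $p$.

These are the usual hypotheses of smooth M-estimation, imposed at every distribution. Neither $L(\cdot,y)$ nor its expectation has to be convex.

The property $\Gamma$ is then continuous. Indeed, if $p'$ is close to $p$, then $\mathbb E_{p'}L$ has a local minimizer close to $\Gamma(p)$, and this point must be $\Gamma(p')$. The range $\mathcal R=\Gamma(\Delta(\mathcal Y))$ is therefore compact.

We call $r$ an *interior report* if $0$ lies in the interior of the convex hull of $\{V(r,y)\}_{y\in\mathcal Y}$. The interior reports form an open set $\mathcal U\subseteq\mathcal R$. If the vectors $V(r,y)$ span $\mathbb R^d$ for each $r\in\mathcal R$, then $\mathcal U$ contains $\Gamma(p)$ for every $p$ of full support, and so is dense in $\mathcal R$.

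The next definition adapts the embeddings of Finocchiaro, Frongillo and Waggoner [6] to continuous reports.

**Definition 3.** Let $\Omega\subseteq\mathcal R$ be compact. A loss $\Lambda:\mathbb R^D\times\mathcal Y\to\mathbb R$ *embeds $L$ over $\Omega$* if there is an injective $\varphi:\Omega\to\mathbb R^D$ such that:

1. $\Lambda(\varphi(r),y)=L(r,y)$ for all $r\in\Omega$ and $y\in\mathcal Y$.
2. $\varphi(\Gamma(p))$ is the unique minimizer of $\mathbb E_p\Lambda(\cdot,Y)$ on $\mathbb R^D$ whenever $\Gamma(p)\in\Omega$.

When $\Omega=\mathcal R$, we say that $\Lambda$ *embeds* $L$. In that case $\Lambda$ elicits $\varphi\circ\Gamma$, which has the same level sets as $\Gamma$.

A torsion-free affine connection on an open subset of $\mathbb R^d$ is specified by a $C^\infty$ field of quadratic maps $Q_r:\mathbb R^d\to\mathbb R^d$. Its geodesics solve $\ddot r=Q_r(\dot r)$. The *Hessian of $L(\cdot,y)$ for the connection* is the second derivative along geodesics, namely $H(r,y)[v]+\langle V(r,y),Q_r(v)\rangle$.

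### 2.1 Relevant prior work

Our starting point is the following result.

**Theorem 1** (Finocchiaro and Frongillo [5]). *Suppose $\mathcal Y$ is finite and $\Gamma$ is real-valued, continuous and nowhere locally constant. If $\Gamma$ has a bounded, oriented identification function satisfying the smoothness requirement [5, Condition 1], then some convex loss elicits $\Gamma$.*

This theorem keeps the labels and changes the loss, whereas we keep the loss and change the labels. Relabeling by link functions is standard for losses that elicit the whole distribution [21]. Elicitable properties with finitely many values are embedded by polyhedral losses [6], and Khurana et al. [12] study differentiable surrogates for such properties. Work on convex elicitation complexity [7, 8] bounds the dimension of losses that are allowed to elicit additional information.

In optimization, Bauermeister et al. [4] show that lifting a variable to its monomials makes a nonconvex function the restriction of a convex one. Our difficulty is the second part of Definition 3: the minimizer of every mixture must stay on the lifted set, and it must do so with a differentiable loss. Rapcsák [17] studies convexity along geodesics as a generalization of convexity in coordinates.

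Our proofs borrow several ideas.

- Inequality (5) is a quantitative form of *invexity* [9]. Martínez-Legaz [15] showed that finitely many functions are invex with a common kernel exactly when all stationary points of their nonnegative combinations are minima.
- The extension step follows the convex Whitney construction of Azagra, Le Gruyer and Mudarra [3] and a regularity argument of Kirchheim and Kristensen [13].
- The approximation step reuses coordinates across scales, as do Kahane [10] and Assouad [2]. It makes each new layer orthogonal to the earlier ones, as do Nash [16] and Tao [18].
- The spherical average in Corollary 1 and the incompatible bases in § 5 have counterparts in quantum information [14, 20].

## 3 Main Results

Throughout this section, $L$ is regular and elicits $\Gamma$. We first isolate the part of the one-dimensional argument that survives in every dimension. A *scalar* quantity whose mean is positive on a level set can be made positive at each outcome, by adding a linear function of the identification function.

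**Lemma 1.** *Let $X$ be a metric space, and let $w:X\times\mathcal Y\to\mathbb R$ and $g:X\times\mathcal Y\to\mathbb R^k$ be continuous. Suppose $\mathbb E_pw(x,Y)>0$ whenever $\mathbb E_pg(x,Y)=0$. Then there is a continuous $F:X\to\mathbb R^k$ with $w(x,y)+\langle g(x,y),F(x)\rangle>0$ for all $x,y$.*

*Proof.* Fix $x$. The compact convex set $\{(\mathbb E_pg,\mathbb E_pw):p\in\Delta(\mathcal Y)\}$ misses the closed ray $\{0\}\times(-\infty,0]$. Strict separation gives $z\in\mathbb R^k$ and $t\ge0$ with $tw+\langle g,z\rangle>0$ for all $y$. By compactness we may increase $t$ slightly, and then rescale so that $t=1$. The same $z$ works in a neighborhood of $x$. A partition of unity combines these local choices. $\square$

It follows that every regular loss is convex along a family of curves that does not depend on the outcome.

**Proposition 1.** *There is a continuous $\sigma:O\times\mathbb R^d\to\mathbb R^d$, with $\sigma(r,tv)=t^2\sigma(r,v)$ for all real $t$, such that every $L(\cdot,y)$ has positive second derivative along each solution of $\ddot r=\sigma(r,\dot r)$, wherever $\dot r\ne0$.*

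*Proof.* Apply Lemma 1 on $O\times\mathbb S$ with $w=H(r,y)[u]$ and $g=V(r,y)$. Average the result over $\pm u$ and extend it homogeneously. The second derivative in question is $H[\dot r]+\langle V,\sigma(r,\dot r)\rangle>0$. $\square$

When $d=1$, homogeneity forces $\sigma(r,\cdot)$ to be quadratic. When $d\ge2$, this is an additional requirement.

**Condition 1** (at a report $r$). *There is a quadratic map $Q:\mathbb R^d\to\mathbb R^d$ such that*
$$H(r,y)[v]+\langle V(r,y),Q(v)\rangle>0\qquad\text{for all }y\in\mathcal Y,\ v\ne0. \tag{1}$$

For finite $\mathcal Y$ this is a semidefinite feasibility problem. In general, it fails exactly when there is a nonempty finite list of outcomes $y_i$ and nonzero vectors $v_i$ with
$$\sum_iV(r,y_i)\otimes v_iv_i^\top=0,\qquad \sum_iH(r,y_i)[v_i]\le0. \tag{2}$$
Such a list clearly contradicts (1). For the converse, apply Lemma 1 with outcome space $\mathcal Y\times\mathbb S$, $w=H[u]$ and $g=V\otimes uu^\top$, and use Carathéodory's theorem.

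Regularity excludes (2) when the $v_i$ are parallel. Condition 1 thus stands to regularity as complete positivity stands to positivity, and this duality is a relative of Arveson's extension theorem [1].

The following proposition lets us proceed when Condition 1 fails. It is discussed in § 4 and proved in the Appendix.

**Proposition 2.** *Let $F:\mathbb R^d\times\mathbb R^d\times\mathbb S\to\mathbb R$ be continuous with compact support. Set $f(r,r)=0$ and, for $s\ne r$,*
$$f(r,s)=|s-r|^2F\Big(r,s,\frac{s-r}{|s-r|}\Big).$$
*For all $\varepsilon>0$ and $\theta\in(0,1)$, there are an integer $N$ and maps $a,b:\mathbb R^d\to\mathbb R^N$ such that*
$$|\langle a(r),b(s)\rangle-f(r,s)|\le\varepsilon|s-r|^2\qquad\text{for all }r,s.$$
*Either one of $a,b$ may be required to be Lipschitz, with the other $\theta$-Hölder.*

Kernels of finite rank produce convex losses through the next lemma, also proved in the Appendix.

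**Lemma 2.** *Let $\Omega\subseteq\mathcal R$ be compact. Let $A:\Omega\to\mathbb R^{d\times N}$ and $b:\Omega\to\mathbb R^N$ be Hölder with exponents $\theta_A,\theta_b\in(0,1]$. Suppose that $A(r)b(r)=0$ and that, for some $c>0$,*
$$L(s,y)-L(r,y)-\langle V(r,y),\,s-r-A(r)b(s)\rangle\ge c|s-r|^2 \tag{3}$$
*for all $r,s\in\Omega$ and $y\in\mathcal Y$. Then a differentiable convex loss $\Lambda$ embeds $L$ over $\Omega$ through $\varphi(r)=(r,b(r))$. Its gradient is Hölder with exponent $\theta_A/(2-\theta_A)$ on bounded sets. Moreover, $\Lambda$ is smooth if $\theta_A=1$, and strongly convex if $\theta_b=1$.*

**Theorem 2.** *Every regular loss is embedded by each of the following:*

1. *a smooth convex loss;*
2. *for any given $\alpha\in(0,1)$, a strongly convex loss whose gradient is $\alpha$-Hölder on bounded sets.*

*In each case $\varphi(r)=(r,b(r))$ for a continuous function $b$.*

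*Proof.* Take $\Omega=\mathcal R$ and consider the compact space
$$X=\{(r,s,u)\in\Omega\times\Omega\times\mathbb S:\ s-r=|s-r|u\}.$$
On $X\times\mathcal Y$ define
$$w=\frac{L(s,y)-L(r,y)-\langle V(r,y),s-r\rangle}{|s-r|^2}\quad\text{if }s\ne r,\qquad w=\tfrac12H(r,y)[u]\quad\text{if }s=r. \tag{4}$$
Taylor's theorem shows that $w$ is continuous.

Suppose $\mathbb E_pV(r,Y)=0$, so that $r=\Gamma(p)$. Then $\mathbb E_pw>0$: for $s\ne r$ this is uniqueness of the minimizer, and for $s=r$ it is positivity of $H_p$. Lemma 1 and compactness give a continuous $F:X\to\mathbb R^d$ and $c>0$ with $w+\langle V(r,y),F\rangle\ge2c$. Writing $f=|s-r|^2F$, we obtain
$$L(s,y)-L(r,y)-\langle V(r,y),\,s-r-f(r,s)\rangle\ge2c|s-r|^2. \tag{5}$$

Extend $F$ to a compactly supported continuous function by Tietze's theorem. Apply Proposition 2 to each coordinate and concatenate the resulting maps. This gives a matrix-valued $A$ and a vector-valued $b$ with
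$$|A(r)b(s)-f(r,s)|\le\varepsilon|s-r|^2.$$
In particular, $A(r)b(r)=0$. Since $V$ is bounded on $\Omega\times\mathcal Y$, inequality (3) holds when $\varepsilon$ is small.

Now apply Lemma 2. For the first statement, choose $A$ Lipschitz. For the second, choose $b$ Lipschitz and $\theta_A=2\alpha/(1+\alpha)$. $\square$

If a loss is both smooth and strongly convex, then the relabeling and the gradients along it are both Lipschitz. Rademacher's theorem then produces a quadratic map. The precise statement follows, with proof in the Appendix.

**Lemma 3.** *Let $r_0\in\mathcal U$, and let $\Lambda$ be smooth and $\mu$-strongly convex. Suppose $\varphi(\Gamma(p))$ minimizes $\mathbb E_p\Lambda$ whenever $\Gamma(p)$ is near $r_0$. Then, on a ball around $r_0$, the map $\varphi$ is Lipschitz and*
$$\nabla\Lambda(\varphi(r),y)=P(r)^\top V(r,y) \tag{6}$$
*for a Lipschitz matrix-valued function $P$. At almost every $r$ in this ball, the matrix $J=P\,D\varphi$ and the quadratic map $Q(v)=(\partial_vP)(\partial_v\varphi)$ satisfy*
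$$\langle H(r,y)v,Jv\rangle+\langle V(r,y),Q(v)\rangle\ge\mu|\partial_v\varphi|^2\qquad\text{for all }y,v. \tag{7}$$
*The factorization (6), without the Lipschitz bounds, requires only that $\Lambda$ be differentiable.*

**Theorem 3.** *For a regular loss $L$, the following are equivalent.*

1. *Over each compact $\Omega\subseteq\mathcal U$, some smooth, strongly convex loss embeds $L$.*
2. *Condition 1 holds at every $r\in\mathcal U$.*
3. *For some torsion-free affine connection on $\mathcal U$, every $L(\cdot,y)$ has positive definite Hessian.*
4. *Each $r\in\mathcal U$ has a $C^\infty$ chart in which every $L(\cdot,y)$ has positive definite Hessian.*

*Moreover, if Condition 1 holds on a compact set $\Omega\subseteq\mathcal R$, possibly all of $\mathcal R$, then a smooth, strongly convex loss embeds $L$ over $\Omega$ through a map $\varphi(r)=(r,b(r))$ with $b$ a list of monomials.*

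*Proof.* We begin with the last statement, which includes (2)⇒(1). Inequality (1) persists at nearby reports and is preserved by convex combinations of maps $Q$. A partition of unity and the Stone–Weierstrass theorem therefore give quadratic maps $Q_r$, polynomial in $r$, that satisfy (1) on $\Omega$.

Define $X$, $w$ and $F$ for this $\Omega$ as in the proof of Theorem 2. The function $w+\frac12\langle V,Q_r(u)\rangle$ is positive when $s=r$, and hence when $|s-r|\le\delta$ for some $\delta>0$. Choose a continuous $\tau:[0,\infty)\to[0,1]$ equal to $0$ on $[0,\delta/2]$ and to $1$ on $[\delta,\infty)$. Then
$$W=\tau(|s-r|)\big(F-\tfrac12Q_r(u)\big)$$
is a continuous function of $(r,s)$ alone, and $w+\langle V,\frac12Q_r(u)+W\rangle>0$ on $X\times\mathcal Y$. This remains true when $W$ is replaced by a sufficiently close polynomial.

Thus (5) holds, for some $c>0$, with the polynomial kernel
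$$f(r,s)=\tfrac12Q_r(s-r)+|s-r|^2W(r,s).$$
Write $f(r,s)=A(r)b(s)$, where $b$ lists monomials and $A$ is polynomial. Both maps are Lipschitz on $\Omega$, and $f(r,r)=0$. Lemma 2 gives the embedding.

(1)⇒(2). Take $\Omega$ to be a closed ball around $r_0\in\mathcal U$, and apply Lemma 3. Differentiating $\Lambda(\varphi(r),y)=L(r,y)$ and using (6) gives $J^\top V(r,y)=V(r,y)$ for almost every $r$. These vectors span $\mathbb R^d$, so $J=I$. Hence $|v|\le\|P\|\,|\partial_v\varphi|$, and (7) gives
$$H(r,y)[v]+\langle V(r,y),Q(v)\rangle\ge c'|v|^2$$
with $c'>0$ independent of $r$. The maps $Q$ are uniformly bounded because $P$ and $\varphi$ are Lipschitz. Letting $r\to r_0$ along a subsequence on which they converge proves Condition 1 at $r_0$.

(2)⇔(3). A $C^\infty$ partition of unity combines the pointwise choices of $Q$ into a connection. The converse is immediate.

(2)⇔(4). Given $Q$ at $r$, use the chart $\psi(x)=r+x+\frac12Q(x)$. The Hessian of $L(\psi(\cdot),y)$ at $0$ is the left side of (1). It stays positive definite nearby, uniformly in $y$. Conversely, given a chart $\psi$, take $Q(v)=D^2\psi[\xi,\xi]$ with $\xi=(D\psi)^{-1}v$. $\square$

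We next give a sufficient condition that can be read from the property itself. Define the *distortion* at $r\in\mathcal R$ by
$$\kappa(r)=\inf_{q\in\Gamma^{-1}(r)}\ \sup_{p\in\Gamma^{-1}(r)}\ \frac{\lambda_{\max}(H_q^{-1}H_p)}{\lambda_{\min}(H_q^{-1}H_p)}.$$
The influence function of $\Gamma$ at $p$ is $-H_p^{-1}V(r,\cdot)$. At an interior report, $H_q^{-1}H_p$ is therefore the unique matrix that carries the influence function at $p$ to the one at $q$. At such reports, $\kappa$ does not depend on the choice of regular loss.

**Corollary 1.** *If $L$ is regular and $(d-1)\kappa(r)<d+1$ for every $r\in\mathcal R$, then a smooth, strongly convex loss embeds $L$.*

*Proof.* Fix $r$. Choose $q$ nearly attaining the infimum, and change coordinates linearly so that $H_q=I$. Every $p\in\Gamma^{-1}(r)$ then satisfies
$$\operatorname{tr}H_p\le\lambda_{\min}(H_p)+(d-1)\lambda_{\max}(H_p)<(d+2)\lambda_{\min}(H_p).$$
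So Lemma 1 applies on $\mathbb S$ to $w(u,y)=(d+2)H(r,y)[u]-\operatorname{tr}H(r,y)$. It gives a continuous $F$ with $w+\langle V,F(u)\rangle>0$.

For $u$ uniform on $\mathbb S$ and any symmetric matrix $H$,
$$\mathbb E\big[H[u]\langle u,v\rangle^2\big]=\frac{2H[v]+|v|^2\operatorname{tr}H}{d(d+2)},\qquad \mathbb E\langle u,v\rangle^2=\frac{|v|^2}{d}.$$
Set $Q(v)=\frac d2\,\mathbb E[F(u)\langle u,v\rangle^2]$, which is a quadratic map. For $v\ne0$,
$$H(r,y)[v]+\langle V(r,y),Q(v)\rangle=\tfrac d2\,\mathbb E\Big[\big(w(u,y)+\langle V(r,y),F(u)\rangle\big)\langle u,v\rangle^2\Big]>0.$$
Thus Condition 1 holds on $\mathcal R$, and Theorem 3 applies. $\square$

## 4 Proof Sketch and Intuition

We now describe the idea behind Proposition 2.

**A model case.** Let $d=1$ and $f(r,s)=(s-r)|s-r|$. No twice differentiable $b$ works for small $\varepsilon$, since $\langle a(r),b(\cdot)\rangle$ would have the same second-order coefficient on both sides of $r$.

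Kahane [10] constructed curves $\zeta$ in finite dimension for which $|\zeta(t)-\zeta(s)|^2$ is within a factor $1\pm\varepsilon$ of $|t-s|$. The kernel
$$2\int_r^s|\zeta(t)-\zeta(s)|^2\,dt$$
is then within $\varepsilon|s-r|^2$ of $f$. Expanding the square shows that it has finite rank. The functions of $r$ that appear are continuously differentiable, while the functions of $s$ are only Hölder.

**General case.** Cutting $f$ into pieces by scale and position gives an approximation $\sum_\iota\alpha_\iota(r)\beta_\iota(s)$ with infinitely many terms. We compress it by choosing unit vectors $e_\iota$ in a fixed $\mathbb R^N$ and setting $a=\sum\alpha_\iota e_\iota$ and $b=\sum\beta_\iota e_\iota$. The task is to control the cross terms in $\langle a(r),b(s)\rangle$.

**The main obstacle.** There are infinitely many scales, so even a small relative error at each scale could accumulate. We avoid this by taking the pieces to be splines on nested grids. Near a new piece, the sum of *all* earlier pieces takes its values in a subspace of bounded dimension. We choose the new vector exactly orthogonal to that subspace. Cross terms then arise only from scales much finer than $|s-r|$, and these form a geometric series.

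## 5 Examples

**1. Means on curved spaces.** Let $\mathcal M$ be a complete, simply connected Riemannian manifold of nonpositive curvature. Identify it with $\mathbb R^d$ by the exponential map at one point, and let $\mathcal Y\subseteq\mathcal M$ be compact. The loss $L(r,y)=\frac12\operatorname{dist}(r,y)^2$ elicits the Karcher mean. An example is the affine-invariant geometric mean of positive definite matrices.

This loss is $C^\infty$, and its Riemannian Hessian dominates the metric [11]. It is therefore regular, and the Levi-Civita connection verifies Condition 1 everywhere. By Theorem 3, the Karcher mean, together with finitely many of its monomials, is elicited by a loss that is smooth and strongly convex in the ordinary Euclidean sense. One such loss serves all distributions on $\mathcal Y$.

**2. Incompatible bases.** The second example shows that the two parts of Theorem 2 cannot always be combined, even if we may change the loss.

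**Proposition 3.** *There is an absolute constant $C$ with the following property. For every $d\ge2$ there is a regular $C^\infty$ loss on $\mathbb R^d$, with $d^2+2d$ outcomes and distortion at most $1+C(\log d)/d$ at every report, such that no smooth, strongly convex loss in any finite dimension elicits $\varphi\circ\Gamma$ for an injective $\varphi$.*

*Proof.* **The bases.** For orthonormal bases $B_1,\dots,B_d$ of $\mathbb R^d$, let
$$\Theta=\max_{v_i\in B_i}\Big\|\sum_{i=1}^dv_iv_i^\top\Big\|.$$
Draw the bases independently and uniformly. Almost surely they share no common line, so $\Theta<d$.

For each of the $d^d$ choices of indices, the vectors $\sqrt d\,v_i$ are independent, isotropic and subgaussian with an absolute constant. By [19, Theorem 5.39], the matrix with these rows has norm at most $C_1\sqrt d+t$ with probability at least $1-2e^{-c_1t^2}$, where $C_1,c_1$ are absolute. A union bound with $t$ of order $\sqrt{d\log d}$ lets us fix bases with $\Theta<d$ and $\Theta\le C_2\log d$.

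**The loss.** Let $e_1,\dots,e_d$ be the standard basis, and let $T$ be large. Each outcome $y$ has two associated vectors $m_y$ and $v_y$.

- A *main* outcome is a pair $y=(i,v)$ with $v\in B_i$. It has $v_y=v$ and $m_y=T\big(e_i-\frac1d\sum_je_j\big)$.
- The $2d$ *auxiliary* outcomes have $v_y=0$ and $m_y=\pm2d\,e_j$. The convex hull of these $m_y$ contains the ball of radius $2$.

Fix $\gamma\in(1,2]$ with $\gamma\Theta<d$, and a small $\varepsilon>0$. Choose a $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ near $0$, vanishes for $|r|\ge1$, and satisfies $2|r||\nabla\chi|+|r|^2\|\nabla^2\chi\|\le\varepsilon$. A slowly varying function of $\log|r|$ has these properties. Define
$$L(r,y)=\tfrac12|r|^2-\langle m_y,r\rangle-\tfrac\gamma2\,\chi(r)\langle v_y,r\rangle^2.$$
Its Hessian is within $2\varepsilon$ of $I-\gamma\chi(r)v_yv_y^\top$ in operator norm.

**Regularity and distortion.** Let $p_i$ be the total probability of the main outcomes with first entry $i$. Suppose $\mathbb E_pL$ has a critical point in the closed unit ball. Then $\mathbb E_pm_Y$ is bounded independently of $T$. The $p_i$ must therefore agree up to $O(1/T)$, and so $p_i\le1/d+O(1/T)$. Hence
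$$\|\mathbb E_pv_Yv_Y^\top\|\le\Theta/d+O(1/T).$$
At *every* report, the eigenvalues of the expected Hessian then lie in
$$\big[\,1-\gamma\Theta/d-2\varepsilon-O(1/T),\ 1+2\varepsilon\,\big].$$
For small $\varepsilon$ and large $T$, the expected loss is thus strongly convex.

If instead there is no critical point in the closed unit ball, the only possible critical point is $\mathbb E_pm_Y$. It is the minimizer by coercivity, and the Hessian there is $I$. So $L$ is regular.

Outside the unit ball the distortion is $1$. Every report in the ball is interior, and its level set contains a mixture $q$ of auxiliary outcomes, for which $H_q=I$. Taking $\gamma$ near $1$, $\varepsilon$ small and $T$ large, we bound the distortion by a number as close as we like to $(1-\Theta/d)^{-1}$. This gives the stated bound for large $d$. Enlarging $C$ covers the finitely many remaining $d$.

**The obstruction.** Suppose a smooth, $\mu$-strongly convex loss elicits $\varphi\circ\Gamma$. Apply Lemma 3 on a small ball around $0$ where $\chi=1$ and $|r|<\gamma-1$. Fix a report $r$ in this ball at which (7) holds.

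Mixtures of auxiliary outcomes have Hessian $I$, and their mean gradient can be any vector of norm at most $1$. Averaging (7) over them gives
$$\langle v,Jv\rangle\ge|Q(v)|+\mu|\partial_v\varphi|^2\qquad\text{for all }v. \tag{8}$$

For a main outcome, $H(r,y)v_y=(1-\gamma)v_y$ and $|V(r,y)+m_y|\le|r|$. Since $Q$ is quadratic, $\sum_{v\in B_i}Q(v)$ does not depend on $i$. Therefore $\sum_y\langle m_y,Q(v_y)\rangle=0$, where the sum is over the main outcomes. Summing (7) over these outcomes with $v=v_y$, and then using (8), gives
$$0\le\sum_y\Big((1-\gamma)\langle v_y,Jv_y\rangle+|r|\,|Q(v_y)|\Big)\le(1-\gamma+|r|)\sum_y\langle v_y,Jv_y\rangle.$$
The first factor on the right is negative, and each summand is nonnegative by (8). So every summand vanishes, and (8) gives $\partial_{v_y}\varphi=0$ for every main outcome.

Thus $D\varphi=0$ almost everywhere near $0$. Being Lipschitz, $\varphi$ is constant there, and so it is not injective. $\square$

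This example also shows that Theorem 2 needs rough coordinates. Suppose a differentiable convex loss embedded $L$ through a map $\varphi$ that is twice differentiable at $0$. By (6) and convexity, the function
$$s\mapsto L(s,y)-\langle V(0,y),P(0)\varphi(s)\rangle$$
would have a minimum at $0$. But its second derivatives in the directions $v_y$, summed over the main outcomes, total $d^2(1-\gamma)<0$.

## 6 Conclusion and future work

Up to relabeling, every property with a regular loss is convex elicitable, in any dimension, and the loss can be made either smooth or strongly convex. The obstruction to having both is Condition 1, which is automatic on the real line. In each embedding that we construct over $\mathcal R$, the first $d$ coordinates of the convex empirical risk minimizer are the global minimizer of the original empirical risk, for every sample.

Several questions remain.

**Number of coordinates.** We give no bound on $D$ in terms of $d$ alone, and no bound on the cost of evaluating $\Lambda$. Theorem 3 says when $D=d$ is possible locally with positive definite Hessians. We have not characterized when this is possible globally.

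**The distortion threshold.** The largest distortion that guarantees Condition 1 lies between $1+2/(d-1)$ and $1+O((\log d)/d)$. We do not know whether the logarithm is needed, or the exact value for $d=2$.

**Losses that are not regular.** Our hypotheses exclude quantile losses and losses with degenerate minima. Treating them by this method would require a version of Proposition 2 in which the allowed error follows the excess risk instead of $|s-r|^2$.

## A Proving the Proposition

*Proof of Proposition 2.* We construct a Lipschitz $a$ and a $\theta$-Hölder $b$. The other case follows by applying this one to the kernel $f(s,r)$.

**Step 1: an expansion with infinitely many terms.** Let $\psi$ be the tensor product of $d$ quadratic cardinal B-splines. It is nonnegative, is supported in $[0,3]^d$, and has Lipschitz gradient. Its integer translates sum to $1$. On each unit cube of the integer grid it is a polynomial of degree at most $2$ in each variable. For $j\in\mathbb Z$ and $k\in\mathbb Z^d$, put $\psi_{jk}(x)=\psi(2^jx-k)$ and $x_{jk}=2^{-j}k$.

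Choose a continuous $\omega\ge0$ supported in $[1/2,2]$ with $\sum_j\omega(2^jt)=1$ for all $t>0$. For $M\ge24\sqrt d$, let $h_j=M2^{-j}$ and
$$f_j(r,s)=f(r,s)\,\omega\big(|s-r|/h_j\big),\qquad \tilde f_j(r,s)=\sum_{k,l}f_j(x_{jk},x_{jl})\,\psi_{jk}(r)\psi_{jl}(s).$$
Then $f=\sum_jf_j$. Because $F$ has compact support, $f_j$ vanishes unless $h_j$ is at most a constant that depends only on $F$.

The value $\tilde f_j(r,s)$ is an average of values of $f_j$ whose arguments lie within $3\sqrt d\,h_j/M$ of $r$ and of $s$. Hence both $f_j(r,s)$ and $\tilde f_j(r,s)$ vanish unless $h_j/4\le|s-r|\le4h_j$. For a given pair $(r,s)$, this leaves at most five values of $j$.

In that range, moving the arguments as above changes each of $r$, $s$, the ratio $|s-r|/h_j$ and the direction of $s-r$ by $O(1/M)$. By uniform continuity of $F$ and $\omega$, the quantity $|\tilde f_j-f_j|/h_j^2$ tends to $0$ as $M\to\infty$, uniformly in $j,r,s$. Fix $M$ so large that
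$$\Big|\sum_j\tilde f_j(r,s)-f(r,s)\Big|\le\frac\varepsilon2|s-r|^2. \tag{9}$$

Let $\iota=(j,k,l)$ range over the triples with $f_j(x_{jk},x_{jl})\ne0$, and call $j$ the *level* of $\iota$. Set
$$\alpha_\iota=2^{j\theta}f_j(x_{jk},x_{jl})\,\psi_{jk},\qquad \beta_\iota=2^{-j\theta}\psi_{jl},\qquad x_\iota=x_{jk}.$$
Then $\sum_j\tilde f_j(r,s)=\sum_\iota\alpha_\iota(r)\beta_\iota(s)$. The levels are bounded below, and each level has finitely many indices.

From now on, $C$ denotes a constant depending only on $F,M,d,\theta$. Since $|k-l|\le2M$ and $|f_j|\le C4^{-j}$, we have the following.

- The supports of $\alpha_\iota$ and $\beta_\iota$ lie in the ball $B(x_\iota,C_02^{-j})$, where $C_0=2M+3\sqrt d$.
- Each point lies in at most $C$ of these balls at any one level.
- $\|D^m\alpha_\iota\|_\infty\le C2^{j(m-2+\theta)}$ for $m=0,1,2$.
- $\|D^m\beta_\iota\|_\infty\le C2^{j(m-\theta)}$ for $m=0,1$.

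**Step 2: compression.** Fix an integer $K>2C_0$, and let $N=2\cdot3^d(2K+2)^d+1$. List the indices in order of nondecreasing level. We choose unit vectors $e_\iota\in\mathbb R^N$ in this order. Given the earlier choices, write
$$a_{<\iota}=\sum_{\iota'<\iota}\alpha_{\iota'}e_{\iota'},\qquad b_{<\iota}=\sum_{\iota'<\iota}\beta_{\iota'}e_{\iota'}.$$

If $\iota$ has level $j$, the ball $B(x_\iota,K2^{-j})$ meets at most $(2K+2)^d$ dyadic cubes of side $2^{-j}$. The grids are nested. So on each of these cubes, $a_{<\iota}$ and $b_{<\iota}$ are polynomials with $3^d$ vector coefficients each. Their values on the ball therefore span a subspace of dimension less than $N$. Choose $e_\iota$ orthogonal to it, so that
$$\langle e_\iota,a_{<\iota}\rangle=\langle e_\iota,b_{<\iota}\rangle=0\quad\text{on }B(x_\iota,K2^{-j}). \tag{10}$$

Define $a=\sum_\iota\alpha_\iota e_\iota$ and $b=\sum_\iota\beta_\iota e_\iota$. Both series converge absolutely and uniformly. The map $a$ is Lipschitz because $\sum_j2^{-j(1-\theta)}$ converges over the levels that occur. Moreover, for $t>0$,
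$$\sum_j\min\{2^{-j\theta},\,2^{j(1-\theta)}t\}\le Ct^\theta,\qquad \sum_j\min\{2^{-j(1-\theta)},\,2^{j\theta}t\}\le Ct^{1-\theta}.$$
So $b$ and every $b_{<\iota}$ are $\theta$-Hölder, and every $Da_{<\iota}$ is $(1-\theta)$-Hölder, all with constant $C$. These estimates use only $|e_\iota|=1$. In particular, $C$ does not depend on $K$.

**Step 3: the cross terms.** By absolute convergence,
$$\langle a(r),b(s)\rangle-\sum_\iota\alpha_\iota(r)\beta_\iota(s)=\sum_\iota\alpha_\iota(r)\langle e_\iota,b_{<\iota}(s)\rangle+\sum_\iota\beta_\iota(s)\langle e_\iota,a_{<\iota}(r)\rangle.$$
Let $t=|s-r|$.

Suppose $\alpha_\iota(r)\ne0$. By (10), the function $\langle e_\iota,b_{<\iota}\rangle$ vanishes on $B(r,K2^{-j}/2)$. Its value at $s$ is thus zero unless $2^{-j}\le2t/K$. In all cases that value has magnitude at most $Ct^\theta$. The first sum is therefore bounded in magnitude by
$$C\sum_{j:\,2^{-j}\le2t/K}2^{-j(2-\theta)}t^\theta\le CK^{-(2-\theta)}t^2.$$

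Now suppose $\beta_\iota(s)\ne0$. The function $\langle e_\iota,a_{<\iota}\rangle$ vanishes on $B(s,K2^{-j}/2)$, and so its gradient vanishes at $s$. Its value at $r$ is zero unless $2^{-j}\le2t/K$. In all cases that value has magnitude at most $Ct^{2-\theta}$, by the Hölder bound on the gradient. The second sum is therefore bounded in magnitude by
$$C\sum_{j:\,2^{-j}\le2t/K}2^{-j\theta}t^{2-\theta}\le CK^{-\theta}t^2.$$

For large $K$, the two bounds total at most $\varepsilon t^2/2$. Combining this with (9) completes the proof. $\square$

It remains to prove the two lemmas.

*Proof of Lemma 2.* Fix $y$; all constants below are independent of it. Let $\mu>0$ be small if $\theta_b=1$, and let $\mu=0$ otherwise. Put
$$G_0(r)=\big(V(r,y),\,-A(r)^\top V(r,y)\big),\qquad G=G_0-2\mu\varphi,\qquad \ell(r)=L(r,y)-\mu|\varphi(r)|^2.$$
By (3) and $A(r)b(r)=0$,
$$\ell(s)-\ell(r)-\langle G(r),\varphi(s)-\varphi(r)\rangle\ge c|s-r|^2-\mu|\varphi(s)-\varphi(r)|^2\ge\tfrac c2|s-r|^2. \tag{11}$$
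On $\Omega$, the map $G$ is $\theta_A$-Hölder and $\varphi$ is $\theta_b$-Hölder.

Let $\nu=2/(2-\theta_A)\in(1,2]$ and $q=2/\theta_b\ge2$. The function $h(t)=(1+t^q)^{1/q}-1$ is convex and increasing on $[0,\infty)$, and positive for $t>0$. It satisfies $h(t)\le\min\{t,t^q\}\le t^\nu$. For $z\in\mathbb R^{d+N}$, define lower and upper barriers
$$m_r(z)=\ell(r)+\langle G(r),z-\varphi(r)\rangle+\varepsilon h(|z-\varphi(r)|),$$
$$M_s(z)=\ell(s)+\langle G(s),z-\varphi(s)\rangle+K|z-\varphi(s)|^\nu.$$

We claim that $m_r\le M_s$ for all $r,s$, if $\varepsilon>0$ is small and $K$ is large. Put $x=z-\varphi(s)$ and $t=|s-r|$. Then
$$h(|z-\varphi(r)|)\le h(2|x|)+h(2|\varphi(s)-\varphi(r)|)\le4|x|^\nu+C_1t^2,$$
and Young's inequality gives
$$|G(s)-G(r)|\,|x|\le\tfrac c4t^2+C_2|x|^\nu.$$
Together with (11), these show that
$$M_s(z)-m_r(z)\ge\big(\tfrac c4-\varepsilon C_1\big)t^2+(K-C_2-4\varepsilon)|x|^\nu,$$
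which proves the claim.

Let $M=\min_{s\in\Omega}M_s$, and let $\Lambda_0$ be its convex envelope:
$$\Lambda_0(z)=\inf\Big\{\sum_it_iM(z_i):\ t_i\ge0,\ \sum_it_i=1,\ \sum_it_iz_i=z\Big\}.$$
Each $m_r$ is convex, so $m_r\le\Lambda_0\le M_r$. In particular, $\Lambda_0(\varphi(r))=\ell(r)$.

Since $\nu\le2$, we have $|z+x|^\nu+|z-x|^\nu\le2|z|^\nu+2|x|^\nu$. Hence $M(z+x)+M(z-x)\le2M(z)+2K|x|^\nu$. Translating all the $z_i$ by $\pm x$ gives the same inequality for $\Lambda_0$. For any subgradient $\xi$ of $\Lambda_0$ at $z$, it follows that
$$0\le\Lambda_0(z+x)-\Lambda_0(z)-\langle\xi,x\rangle\le2K|x|^\nu. \tag{12}$$
So $\Lambda_0$ is differentiable.

Let $\xi'$ be the gradient at another point $z'$, and let $|x|=|z'-z|$. By convexity and (12),
$$\langle\xi'-\xi,x\rangle\le\Lambda_0(z'+x)-\Lambda_0(z')-\langle\xi,x\rangle\le2K(2|x|)^\nu.$$
Thus $\nabla\Lambda_0$ is globally Hölder with exponent $\nu-1=\theta_A/(2-\theta_A)$.

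Set $\Lambda(z,y)=\Lambda_0(z)+\mu|z|^2$. This loss has the stated convexity and regularity. For fixed $z$ it is bounded in $y$. It is also Borel in $y$, since an infimum of continuous functions is upper semicontinuous. We have $\Lambda(\varphi(r),y)=L(r,y)$, and the lower barrier gives
$$\Lambda(z,y)\ge L(r,y)+\langle G_0(r),z-\varphi(r)\rangle+\varepsilon h(|z-\varphi(r)|).$$
If $r=\Gamma(p)$, the middle term has mean zero under $p$, because $G_0(r)$ is linear in $V(r,y)$. Hence $\varphi(r)$ is the unique minimizer of $\mathbb E_p\Lambda$. $\square$

*Proof of Lemma 3.* Choose a finite $\mathcal Y_0\subseteq\mathcal Y$ such that $0$ is interior to the convex hull of $\{V(r_0,y):y\in\mathcal Y_0\}$. For $m\in\mathbb R^{\mathcal Y_0}$, let
$$T_rm=\Big(\sum_ym_y,\ \sum_ym_yV(r,y)\Big).$$
The map $T_{r_0}$ is onto, so near $r_0$ the map $T_r$ has a right inverse $S_r$ that is Lipschitz in $r$. There is also a strictly positive $p^0$ with $T_{r_0}p^0=(1,0)$. On a small ball around $r_0$,
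$$p(r)=p^0+S_r\big((1,0)-T_rp^0\big)$$
is a strictly positive probability vector. It is Lipschitz in $r$ and satisfies $\Gamma(p(r))=r$.

Fix any $y\in\mathcal Y$, and let $m=S_r(0,V(r,y))$. For small $t>0$, the measure $p(r)+t(\delta_y-m)$ is nonnegative, and $V(r,\cdot)$ integrates to zero against it. After normalization it lies in the level set of $r$. Subtracting the first-order conditions for $\Lambda$ at this measure and at $p(r)$ gives
$$\nabla\Lambda(\varphi(r),y)=\sum_{y'\in\mathcal Y_0}m_{y'}\nabla\Lambda(\varphi(r),y').$$
The right side is linear in $V(r,y)$. This defines $P(r)$ and proves (6), using only differentiability of $\Lambda$.

Strong convexity gives
$$\mu|\varphi(s)-\varphi(r)|\le\Big|\sum_{y\in\mathcal Y_0}\big(p_y(s)-p_y(r)\big)\nabla\Lambda(\varphi(r),y)\Big|.$$
Taking $r=r_0$ shows that $\varphi$ is bounded on the ball. The same inequality then shows that $\varphi$ is Lipschitz. Since $\Lambda$ is smooth, $P$ is Lipschitz as well.

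By Rademacher's theorem, $P$ and $\varphi$ are both differentiable at almost every $r$. At such a point, use (6) in the inequality
$$\langle\nabla\Lambda(\varphi(s),y)-\nabla\Lambda(\varphi(r),y),\ \varphi(s)-\varphi(r)\rangle\ge\mu|\varphi(s)-\varphi(r)|^2.$$
Put $s=r+tv$, divide by $t^2$, and let $t\to0$. The result is
$$\big\langle(\partial_vP)^\top V(r,y)+P^\top H(r,y)v,\ \partial_v\varphi\big\rangle\ge\mu|\partial_v\varphi|^2,$$
which is (7). $\square$
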